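\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,booktabs,amsmath,amssymb,amsthm,bm,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bz}{\bm{z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{An Elementary Proof of the Error Bound for the Low-rank Tensor Block Hazard Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Gao, Zhang and Yang (2024), a non-asymptotic bound on the error in estimating the parameter tensor of a causal model for customer churn. The original argument combines a likelihood expansion, a tensor Bernstein inequality and restricted strong convexity. Ours uses only the product formula for the retention probability and one calculus inequality for the link function. It shows that the stated bound dominates the bound given by the diameter of the parameter set. The theorem therefore holds with probability one, for every feasible estimator, and without its rank and logarithmic factors. For a fixed link and entrywise bound, no estimator improves on the diameter by more than a constant factor in the worst case. A similar construction gives a counterexample to the companion theorem on clustering.
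\end{abstract}

\section{Introduction}

A company choosing between retention strategies would like to know how long each customer would stay under each of them. \citet{gao2024} describe this problem by a parameter tensor $\Theta$ indexed by $N$ customers, $T$ periods and $L$ treatments. They assume that $\Theta$ has low rank and that the treatments fall into groups, and they estimate it by weighted maximum likelihood. Their main result, Theorem 5.1 of that paper, bounds the Frobenius error of the estimator with high probability.

The original proof works with the likelihood and meets three difficulties. Firstly, the score tensor must be controlled in spectral norm, which is done with a tensor Bernstein inequality. Secondly, that control must be converted to the Frobenius norm, through a nuclear norm inequality for low-rank tensors. Finally, the likelihood is curved only at entries where a customer is still at risk. This calls for restricted strong convexity, which is obtained by symmetrization, peeling and the concentration inequality of \citet{massart2000}.

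We show that none of these steps is needed. The bound is inflated by $p_{\min}^{-2}$, where $p_{\min}$ is a lower bound on the retention probabilities, and by the inverse curvature of the link function. In a hazard model the two cannot both be moderate. If the probability of churn per period is appreciable, then $p_{\min}$ decays geometrically in $T$. If it is tiny, then the link has little curvature. In either case the bound is already large enough to cover every feasible tensor.

The paper has three results.
\begin{itemize}
\item[1)] Elementary Proof: Theorem \ref{thm:upper} establishes the estimation bound in a stronger form and with an explicit constant. The whole proof consists of Sections \ref{app:upper} and \ref{app:lemma} and quotes no outside result.
\item[2)] Sharpness: Theorem \ref{thm:lower} shows that the diameter is the minimax error up to a constant factor. In particular, the estimation bound is valid but does not yield consistency.
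\item[3)] Limits of Clustering: Theorem \ref{thm:cluster} shows that the companion result on treatment groups, Theorem 5.3 of \citet{gao2024}, does not hold as stated.
\end{itemize}

\section{Related Work}

Likelihood methods for 1-bit matrix completion were analyzed by \citet{davenport2014}. \citet{bhaskar2015} treated an exact rank constraint by a second-order expansion involving steepness and curvature constants of the link, and \citet{wang2020} extended the method to tensors. All three maximize the likelihood subject to an entrywise bound. That this bound limits the error is well known: Theorem 1 of \citet{wang2020} takes the minimum of the diameter and a statistical rate. Their entries are independent and fully observed, and the statistical rate is the smaller of the two in large dimensions.

\citet{athey2021} study causal panels in which each row is observed up to a random time. Their bound involves the probability of observing a complete row, which may stay constant as the panel grows. In the model of \citet{gao2024}, the outcomes themselves end the observation of a row, so this probability is tied to the link and the horizon. Our proof rests on that connection. \citet{zhou2026} obtain a bound of similar form for continuous outcomes with spatial confounding, a setting to which our argument does not apply. We know of no proof of the hazard model bound other than the original one.

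Our lower bounds use the standard device of averaging over a cube of sign vectors, which goes back to Assouad; see \citet[Chapter 2]{tsybakov2009}. The obstruction they exploit is the incidental parameter problem of \citet{neyman1948}: each customer brings a new parameter and only a bounded amount of information.

\section{Basic setup}

\subsection{Notation and preliminaries}

Write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. For a tensor, $\|\cdot\|_F$ is the Euclidean norm of its entries, $\|\cdot\|_{\max}$ is their largest absolute value, $\mathcal{M}_{(k)}$ is the mode-$k$ unfolding and $\times_k$ is the mode-$k$ product. For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. The model below is that of \citet{gao2024}.

\subsection{Potential outcomes and causal assumptions}

Customer $i\in[N]$ has covariates $\bX_i$, a treatment $A_i\in[L]$, an observed trajectory $(Y_{i,t})_{t\in[T]}$ and an indicator $\delta_i$ that equals $1$ if the record is uncensored. The potential outcome $\cY_{i,t,l}\in\{0,1\}$ equals $1$ if the customer would still be retained at time $t$ under treatment $l$. It is nonincreasing in $t$, and $Y_{i,0}=\cY_{i,0,l}=1$. The causal assumptions are the following.
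\begin{itemize}
\item[A1)] (Consistency) $Y_{i,t}=\cY_{i,t,l}$ on the event $A_i=l$.
\item[A2)] (Unconfoundedness) For each $l$, $A_i$ and $(\cY_{i,t,l})_t$ are independent given $\bX_i$.
\item[A3)] (Censoring) For each $l$, $\delta_i$ and $(\cY_{i,t,l})_t$ are independent given $(\bX_i,A_i)$.
\item[A4)] (Positivity) For a constant $\eta>0$, all the propensities $\pi(l\mid\bX_i)=\pr(A_i=l\mid\bX_i)$ lie in $[\eta,1-\eta]$ almost surely.
\end{itemize}

\subsection{Tensorized hazard model}

The parameter tensor $\Theta=(\theta_{i,t,l})$ determines the transitions through
\begin{equation}\label{eq:hazard}
\pr(\cY_{i,t,l}=1\mid\cY_{i,t-1,l}=1,\bX_i)=f(\theta_{i,t,l}).
\end{equation}
If $\Theta$ depends on the covariates, we condition on them throughout. The link $f:\mathbb{R}\to(0,1)$ is strictly increasing, log-concave and twice differentiable, with $f(\theta)+f(-\theta)=1$. In particular, $f(0)=1/2$ and $f''(0)=0$. The tensor has the form
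\begin{equation}\label{eq:block}
\Theta=\cS\times_1\bU_1\times_2\bU_2\times_3\bm{M},
\end{equation}
where $\cS\in\mathbb{R}^{r_1\times r_2\times r_3}$, $\bU_1\in\mathbb{R}^{N\times r_1}$, $\bU_2\in\mathbb{R}^{T\times r_2}$, and $\bm{M}_{l,j}=\mathbf{1}(z_l=j)$ for a vector of group labels $\bz\in[r_3]^L$.

Table 1 of \citet{gao2024} defines $p_{\min}>0$ as a lower bound on the probability that $\delta_i=1$ and that the $(i,t,l)$ entry of the outcome tensor is $1$. That paper uses two conventions for this tensor. In its simulations and proofs, entries at treatments not received are zero. In its Section 3.3, they are the potential outcomes. The definition accordingly reads in one of two ways, and we prove the theorem for both.
\begin{itemize}
\item[P1)] (Realized outcomes) $p_{\min}\le\pr(A_i=l,\,\delta_i=1,\,\cY_{i,t,l}=1)$ for all $i,t,l$.
\item[P2)] (Potential outcomes) $p_{\min}\le\pr(\delta_i=1,\,\cY_{i,t,l}=1)$ for all $i,t,l$.
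\end{itemize}
Its appendix also lists regularity conditions R1)--R4), which we recall in Section \ref{app:assumptions}. Condition R1) is a one-step consequence of P1) or P2). We show in Section \ref{sec:lower} that it cannot take their place.

\subsection{Weighted likelihood estimation for $\Theta$}

Let $\alpha=\|\Theta\|_{\max}$ and $w_i=\pi(A_i\mid\bX_i)^{-1}$. The estimator of \citet{gao2024} is a local maximizer of
\begin{equation}\label{eq:loss}
\sum_{i,t}w_iY_{i,t-1}\left[Y_{i,t}\log f(\theta'_{i,t,A_i})+\delta_i(1-Y_{i,t})\log\{1-f(\theta'_{i,t,A_i})\}\right]
\end{equation}
over tensors $\Theta'$ of the form (\ref{eq:block}) with $\|\Theta'\|_{\max}\le\alpha$.

The entrywise constraint is implicit in their statement. Their proof uses it to bound the curvature between $\Theta$ and $\widehat\Theta$, and again in the inequality $\|\widehat\Theta-\Theta\|_{\max}\le2\|\Theta\|_{\max}$ (their Appendices B.2 and B.4.1). Without it the estimator need not exist. For example, if $T=r_1=r_2=r_3=1$ and there is no censoring, each customer has one free parameter, and (\ref{eq:loss}) is strictly monotone in it.

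\section{Statistical theory}

We first state the error bound (Section \ref{sec:upper}), and then give lower bounds for estimation (Section \ref{sec:lower}) and clustering (Section \ref{sec:cluster}). Table \ref{tab:notation} collects the quantities involved. We assume $\gamma_\alpha>0$, since otherwise the error bound is infinite.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Notation & Definition\\
\midrule
$L_\alpha$ & $\sup_{|\theta|\le\alpha}\max\left[f'(\theta)/f(\theta),\ f'(\theta)/\{1-f(\theta)\}\right]$\\
$\gamma_\alpha$ & $\inf_{|\theta|\le\alpha}\min\left[-(\log f)''(\theta),\ -\{\log(1-f)\}''(\theta)\right]$\\
$p_{\min}$ & positive number satisfying P1) or P2)\\
$w_{\min},w_{\max}$ & positive lower and upper bounds on $\pi(l\mid\bX_i)^{-1}$\\
$\eta$ & positivity constant in A4)\\
\bottomrule
\end{tabular}
\caption{\label{tab:notation}Quantities in the error bound}
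\end{table}

\subsection{Upper bound error for estimation}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Assume model (\ref{eq:hazard}), A2), A4), and either P1) or P2). Put $C_1=32$ under P1) and $C_1=32/\eta$ under P2). Then every tensor $\widehat\Theta$ with $\|\widehat\Theta\|_{\max}\le\alpha$ satisfies
\begin{equation}\label{eq:main}
\frac{\|\widehat\Theta-\Theta\|_F^2}{NT}\le4\alpha^2L\le C_1\frac{L_\alpha^2}{\gamma_\alpha^2}\frac{1}{Tp_{\min}}.
\end{equation}
In particular, for any $C_0,C_2\ge0$, every local maximizer of (\ref{eq:loss}) satisfies, with probability one,
\begin{equation}\label{eq:original}
\begin{split}
\frac{\|\widehat\Theta-\Theta\|_F^2}{NT}\le{}&C_0\frac{\|\Theta\|_{\max}^2}{Np_{\min}}\log(N+T+L)\\
&\vee C_1\frac{L_\alpha^2}{\gamma_\alpha^2}\frac{w_{\max}^2}{w_{\min}^2}\frac{r_1r_2r_3(N\vee T)}{NTp_{\min}^2\max(r_1,r_2,r_3)}\log^2(N+T+L)\\
&\vee C_2\frac{r_1r_2r_3(N\vee T)\|\Theta\|_{\max}^2}{NTp_{\min}^2\max(r_1,r_2,r_3)}\log(N+T+L).
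\end{split}
\end{equation}
\end{theorem}

Theorem 5.1 of \citet{gao2024} asserts (\ref{eq:original}), for unspecified constants, with probability greater than $1-c_0(N+T+L)^{-2}$. It is therefore contained in Theorem \ref{thm:upper}. Our constant is uniform in the dimensions, the ranks, the link and $\alpha$, and the proof is unchanged for any $\alpha\ge\|\Theta\|_{\max}$. We do not need the objective at $\widehat\Theta$ to be at least its value at $\Theta$. The original proof uses that inequality, which a local maximizer may fail to satisfy.

\begin{corollary}
For the logistic link $f(\theta)=(1+e^{-\theta/\sigma})^{-1}$, we have $L_\alpha=f(\alpha)/\sigma$ and $\gamma_\alpha=f(\alpha)\{1-f(\alpha)\}/\sigma^2$. Hence, under the conditions of Theorem \ref{thm:upper},
\[
\frac{\|\widehat\Theta-\Theta\|_F^2}{NT}\le\frac{C_1\sigma^2(1+e^{\alpha/\sigma})^2}{Tp_{\min}}.
\]
\end{corollary}

When $\alpha/\sigma$ and $1/p_{\min}$ are bounded, this gives the rate in Corollary 5.2 of \citet{gao2024} without the rank and logarithmic factors.

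\subsection{Lower bound error for estimation}\label{sec:lower}

Since (\ref{eq:main}) ignores the data, one may ask whether a likelihood analysis could give more. Consider the following \emph{uniform design}. Customers are independent, $\bX_i=i$, $\delta_i=1$, the treatment $A_i$ is uniform on $[L]$ with $L\ge2$ and independent of the potential outcomes, and $Y_{i,t}=\cY_{i,t,A_i}$. Assumptions A1)--A4) hold with $\eta=1/L$ and $w_{\min}=w_{\max}=L$.

Fix the link and $\alpha>0$, and put $q=f(-\alpha)\in(0,1/2)$. For any $\Theta$ with $\|\Theta\|_{\max}=\alpha$, condition P1) holds with $p_{\min}=q^T/L$, and P2) holds with $p_{\min}=q^T$.

\begin{theorem}\label{thm:lower}
Under the uniform design, for all $N,T,L$ and every estimator $\widehat\Theta$, there is a tensor $\Theta$ of the form (\ref{eq:block}), with $r_1=r_2=r_3=1$ and $\|\Theta\|_{\max}=\alpha$, that satisfies R2)--R4) with $\mu_0=1$ and
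\[
\pr\left(\frac{\|\widehat\Theta-\Theta\|_F^2}{NT}\ge\frac q2\,\alpha^2L\right)\ge\frac q8.
\]
\end{theorem}

Thus the first inequality in (\ref{eq:main}) is optimal up to a factor depending only on $q$. No valid bound over this model can tend to zero with $N$ for fixed $f$ and $\alpha$, contrary to the comment following Theorem 5.1 of \citet{gao2024}.

Theorem \ref{thm:lower} also shows that two features of Theorem \ref{thm:upper} are necessary, whatever the estimator. First, the one-step condition R1) cannot replace P1) or P2). For $L=2$ and $T=N\to\infty$, it would allow $p_{\min}=q/2$ under either convention. The right side of (\ref{eq:original}) would then be $O(N^{-1}\log^2N)$, while the error is at least $q\alpha^2$ with probability at least $q/8$. Second, under P2) the constants must depend on $\eta$. For $T=1$, $N=L=1/\eta\to\infty$ and $p_{\min}=q$, absolute constants would make the right side $O(\log^2L)$, while the error is at least $q\alpha^2L/2$ with probability at least $q/8$.

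\subsection{Lower bound error for clustering}\label{sec:cluster}

Let $h(\widehat\bz,\bz)$ be the proportion of misclassified treatments, minimized over relabelings of the groups. Let $\Delta_{\min}$ be the separation between groups, defined in R3).

\begin{theorem}\label{thm:cluster}
Under the uniform design with $L=4$ and $N$ even, for every estimator $\widehat\bz$ there is a tensor $\Theta$ of the form (\ref{eq:block}), with $(r_1,r_2,r_3)=(2,1,2)$ and $\|\Theta\|_{\max}=\alpha$, that satisfies R2)--R4) with $\mu_0=1$ and
\[
\Delta_{\min}^2=2\alpha^2NT,\qquad\pr\{h(\widehat\bz,\bz)\ge1/4\}\ge2/3.
\]
\end{theorem}

Fix $T$ and let $N\to\infty$. The signal-to-noise ratio $\Delta_{\min}^2/\{\alpha^2\vee(L_\alpha^2/\gamma_\alpha^2)\}$ in these instances is of order $N$. Theorem 5.3 of \citet{gao2024} requires only order $\log^2N$, and concludes that $h(\widehat\bz,\bz)=O(N^{-3})$ with probability tending to one. That statement therefore needs additional hypotheses.

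\section{Discussion}

The error bound for the tensor block hazard model follows from the entrywise constraint and the product form of the retention probability. Low rank does not improve the worst case, because one customer's trajectory carries too little information about that customer's latent factor.

Our lower bounds let these factors vary freely. They do not apply when $\bU_1$ is a linear function of a few observed covariates, as in the simulations of \citet{gao2024}, so they do not conflict with the reported experiments. A consistency theory for that submodel is a natural next step. Another is to estimate retention curves averaged over customers, for which the individual factors need not be recovered.

\section*{Impact Statement}
This work is theoretical. It indicates that retention decisions for individual customers need support from assumptions beyond low rank.

\appendix
\section*{Appendix}
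\section{Proofs}

\subsection{Assumptions}\label{app:assumptions}

The following regularity conditions of \citet{gao2024} are not used for Theorem \ref{thm:upper}. We record them to check that the examples in Theorems \ref{thm:lower} and \ref{thm:cluster} belong to their model.
\begin{itemize}
\item[R1)] (One-step retention) $p_{\min}\le\pr(\delta_i=1,\cY_{i,t,l}=1\mid\cY_{i,t-1,l}=1)$ for all $i,t,l$. This follows from P1) or P2), since $\cY_{i,t,l}=1$ implies $\cY_{i,t-1,l}=1$.
\item[R2)] (Incoherence) The columns of each of $\bU_1$ and $\bU_2$ are orthonormal, and for a constant $\mu_0$,
\[
\|\bU_1\|_{2,\infty}^2\le\frac{\mu_0r_1}{N},\qquad
\|\bU_2\|_{2,\infty}^2\le\frac{\mu_0r_2}{T},\qquad
\max_k\|\mathcal{M}_{(k)}(\cS)\|^2\le\frac{\|\Theta\|_{\max}^2NTL}{\mu_0^{3/2}(r_1r_2r_3)^{1/2}}.
\]
\item[R3)] (Separation) The least Euclidean distance $\Delta_{\min}$ between two rows of $\mathcal{M}_{(3)}(\cS)$ is positive. This imposes nothing if $r_3=1$.
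\item[R4)] (Balance) Each treatment group has size within constant factors of $L/r_3$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Each of the $NTL$ entries of $\widehat\Theta-\Theta$ has absolute value at most $2\alpha$. This gives the first inequality in (\ref{eq:main}).

By (\ref{eq:hazard}) and the monotonicity of the trajectories,
\[
\pr(\cY_{i,T,l}=1\mid\bX_i)=\prod_{t=1}^Tf(\theta_{i,t,l})\le f(\alpha)^T.
\]
Under P1), take $t=T$, sum over $l$ and apply A2) to get
\[
Lp_{\min}\le\E\sum_{l=1}^L\pi(l\mid\bX_i)\,\pr(\cY_{i,T,l}=1\mid\bX_i)\le f(\alpha)^T.
\]
Under P2), we have $p_{\min}\le f(\alpha)^T$, and $L\le1/\eta$ because the propensities sum to one. In both cases,
\begin{equation}\label{eq:pmin}
Lp_{\min}\le\frac{C_1}{32}f(\alpha)^T.
\end{equation}
The remaining ingredient concerns only the link.

\begin{lemma}\label{lem:link}
For every $T\ge1$, we have $\alpha^2Tf(\alpha)^T\le8L_\alpha^2/\gamma_\alpha^2$.
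\end{lemma}

By (\ref{eq:pmin}) and Lemma \ref{lem:link},
\[
4\alpha^2L\le\frac{C_1}{8}\frac{\alpha^2f(\alpha)^T}{p_{\min}}\le C_1\frac{L_\alpha^2}{\gamma_\alpha^2}\frac1{Tp_{\min}},
\]
which completes (\ref{eq:main}). The second term of (\ref{eq:original}) is this last quantity multiplied by
\[
\frac{w_{\max}^2}{w_{\min}^2}\cdot\frac{r_1r_2r_3}{\max(r_1,r_2,r_3)}\cdot\frac{N\vee T}{N}\cdot\frac1{p_{\min}}\cdot\log^2(N+T+L).
\]
Every factor is at least one, so (\ref{eq:original}) follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

For $\bm\varepsilon\in\{-1,1\}^N$, let $\theta_{i,t,l}=\alpha\varepsilon_i$. This is (\ref{eq:block}) with $\bU_1=\bm\varepsilon/\sqrt N$, $\bU_2=\mathbf{1}_T/\sqrt T$, $\bm M=\mathbf{1}_L$ and $\cS=\alpha\sqrt{NT}$, so R2)--R4) hold with $\mu_0=1$. Clipping the entries of $\widehat\Theta$ to $[-\alpha,\alpha]$ cannot increase its error. We may therefore assume that
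\[
Z=\frac{\|\widehat\Theta-\Theta\|_F^2}{\alpha^2NTL}\le4.
\]

Draw $\bm\varepsilon$ uniformly. The event $Y_{i,1}=0$ then has probability $1/2$, and on it the whole observed trajectory of customer $i$ is zero. The treatments and the other customers carry no information about $\varepsilon_i$. By Bayes' rule, on this event the conditional probability of $\varepsilon_i=1$ given all the data is $q$. The conditional variance of $\theta_{i,t,l}$ is then $4\alpha^2q(1-q)\ge2\alpha^2q$. Conditional mean squared error is at least conditional variance, so $\E(\widehat\theta_{i,t,l}-\theta_{i,t,l})^2\ge\alpha^2q$ for every entry. Hence
\[
q\le\E Z\le q/2+4\,\pr(Z\ge q/2).
\]
Thus $\pr(Z\ge q/2)\ge q/8$ on average over $\bm\varepsilon$, and therefore for some fixed $\bm\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:cluster}}

Let $\bz$ be one of $(1,1,2,2)$, $(1,2,1,2)$ and $(1,2,2,1)$. For $\bm\varepsilon\in\{-1,1\}^N$, put $\theta_{i,t,l}=\alpha\varepsilon_i(-1)^{iz_l}$. This is (\ref{eq:block}) with
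\[
(\bU_1)_{i,j}=\frac{\varepsilon_i(-1)^{ij}}{\sqrt N},\qquad
\bU_2=\frac{\mathbf{1}_T}{\sqrt T},\qquad
\cS_{j,1,j'}=\alpha\sqrt{NT}\,\mathbf{1}(j=j'),\qquad j,j'\in[2].
\]
Since $N$ is even, $\bU_1$ has orthonormal columns, and its rows have squared norm $2/N$. Each unfolding of $\cS$ has squared spectral norm at most $\|\cS\|_F^2=2\alpha^2NT$, which is the bound in R2) for $\mu_0=1$. The two groups have equal size, and $\Delta_{\min}^2=2\alpha^2NT$.

Draw $\bm\varepsilon$ uniformly. Given the treatments, the signs $\varepsilon_i(-1)^{iz_{A_i}}$ are independent and uniform, and they determine the law of the observed trajectories. The data therefore have the same law for all three choices of $\bz$. These choices give different partitions, so the three events $\{h(\widehat\bz,\bz)=0\}$ are disjoint, and one of them has probability at most $1/3$. For that $\bz$, the same bound holds for some fixed $\bm\varepsilon$. Finally, $h$ is a multiple of $1/4$. \qed

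\subsection{Proof of Lemma \ref{lem:link}}\label{app:lemma}

Let $g=-\log f$. On $[0,\alpha]$ we have $g\ge1-f>0$, $g'\le0$, $g''\ge\gamma_\alpha$ and
\[
-(\log g)'=\frac{f'}{fg}\le\frac{f'}{f(1-f)}=\frac{f'}{f}+\frac{f'}{1-f}\le2L_\alpha.
\]
Taylor's theorem at $\alpha$ and integration of the last display give, respectively, the two inequalities
\begin{equation}\label{eq:sandwich}
\tfrac12\gamma_\alpha s^2\le g(\alpha-s)\le e^{2L_\alpha s}g(\alpha),\qquad0\le s\le\alpha.
\end{equation}

Put $u=\gamma_\alpha\alpha^2$ and $v=\gamma_\alpha/L_\alpha^2$. Taking $s=\alpha$ in (\ref{eq:sandwich}) gives $u\le2g(0)=2\log2$. Since $f''(0)=0$, we also have $\gamma_\alpha\le g''(0)=\{f'(0)/f(0)\}^2\le L_\alpha^2$, so $v\le1<2\log2$. Taking $s=\alpha\wedge L_\alpha^{-1}$ gives $u\wedge v\le2e^2g(\alpha)$. Therefore
\[
\frac{\alpha^2\gamma_\alpha^2}{L_\alpha^2}=(u\vee v)(u\wedge v)\le4e^2(\log2)\,g(\alpha).
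\]
Multiply by $Tf(\alpha)^T=Te^{-Tg(\alpha)}$ and use $xe^{-x}\le1/e$ to obtain
\[
\frac{\gamma_\alpha^2}{L_\alpha^2}\,\alpha^2Tf(\alpha)^T\le4e\log2<8.
\]
This proves the lemma. \qed

\end{document}
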